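\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ea}{\varepsilon_{\mathrm{align}}}
\newcommand{\ep}{\varepsilon_{\mathrm{pop}}}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{Sharp Convergence Rates of Sign-based Random Reshuffling\\ for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

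\begin{document}
\maketitle

\begin{abstract}
Qin, Liu and Xu showed that $T$ epochs of signSGD with random reshuffling (SignRR) on $n$ smooth components give an $\ell_1$ gradient norm of $O(\log(nT)/\sqrt{nT}+\ea)$. The residual $\ea$ depends on the interaction between the iterates and the random order, and they remove it by assuming that every set of unused components is aligned with the gradient. We show that, when $n$ is large relative to the dimension $d$, this residual can be replaced by its with-replacement counterpart. We then determine the worst-case behavior of SignRR when only the whole dataset is aligned, with a fixed margin $\rho\in(0,1)$. With the best constant stepsize, the averaged error is
\[
\Theta\Big(\sqrt{\frac{d}{nT}}\Big(1+\frac{\min\{d\log n,\,n\}}{\sqrt n}\Big)\Big)
\]
if $d\le c_\rho n/\log n$ or if $\rho>\rho_*\approx0.6266$. Thus SignRR attains the with-replacement rate exactly when $d=O(\sqrt n/\log n)$. If $\rho<\rho_*$ and $d\ge C_\rho n/\log n$, SignRR can drift away from the minimizers of a convex quadratic on which with-replacement signSGD converges. For stepsizes proportional to $1/\sqrt k$ at update $k$, the critical dimension drops to $\Theta(\log n)$.
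\end{abstract}

\section{Introduction}
Consider the finite-sum problem
\begin{align}\label{eq:problem}
\min_{x\in\RR^d}\ f(x),\qquad f(x):=\frac1n\sum_{r=0}^{n-1}f_r(x),
\end{align}
with smooth components that need not be convex. The goal is a point with a small gradient. signSGD \cite{bernstein} moves every coordinate by the same distance, against the sign of one component gradient, so an update is cheap to compute and to transmit. Taking signs introduces a bias, and the method can fail on convex problems \cite{karimireddy}. With independent samples, a simple condition prevents this failure: each sign should be right more often than it is wrong \cite{safaryan}.

Implementations usually read the data in a fresh random order in each epoch. Qin, Liu and Xu \cite{qin} analyzed the resulting method, SignRR. Their main theorem bounds the gradient norm by a vanishing term plus a residual $\ea$, the average descent lost to wrong signs along the run. The proof works for any sequence of indices, and so it does not determine how reshuffling affects $\ea$. Their residual-free rate assumes that the unused components give a descent direction at every step. At the end of an epoch, this constrains whichever single component comes last. This leads to the question studied here:
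\begin{center}
\emph{When does alignment of the whole dataset make SignRR converge, and at what rate?}
\end{center}
The answer depends on how much the iterate can record about the components already used. The sign map is discontinuous, so small steps do not limit this information. The dimension and the stepsize schedule do.

\textbf{The contributions of this paper} are the following.
\begin{itemize}[leftmargin=*]
\item We strengthen the main theorem of \cite{qin} by replacing $\ea$ with a deficit averaged over all $n$ components (Theorem~\ref{thm:main}). No alignment or variance assumption is needed. The result applies for $d\lesssim n/\log n$ when stepsizes are constant within epochs, and for $d\lesssim\log n$ under the diminishing schedule of \cite{qin}. It gives residual-free rates under the alignment condition used for independent sampling.
\item We identify the margin $\rho_*\approx0.6266$ above which SignRR converges in every dimension (Theorem~\ref{thm:free}). In terms of success probabilities, the threshold $1/2$ for independent sampling becomes $0.8133\ldots$ under reshuffling.
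\item We prove matching lower bounds (Theorems~\ref{thm:lower} and~\ref{thm:diverge}). For a fixed margin, the constant-step rate is tight in $n$, $d$ and $T$, with no logarithmic gap. The threshold $\rho_*$ is exact, and both critical dimensions are tight up to constant factors.
\end{itemize}

\paragraph{Notation} Throughout, $n\ge2$, $[n]:=\{0,\dots,n-1\}$ and $N:=nT$. Logarithms are natural, $\one$ is the all-ones vector, and $\sign$ acts coordinatewise with $\sign(0)=0$. Sums $\sum_{t,i}$ run over $t\in[T]$ and $i\in[n]$. We write $G(x):=\|\nabla f(x)\|_1$.

\section{Related Work}
\paragraph{Sign-based SGD}
Bernstein et al.\ \cite{bernstein} control sign errors with large batches. Safaryan and Richt\'arik \cite{safaryan} use a success-probability condition instead. With a uniform margin $\rho$ and independent samples, their analysis gives the rate $O(\rho^{-1}\sqrt{d/N})$, which is our benchmark. Tao, Yu and Zhang \cite{tao} prove lower bounds for signSGD with a stochastic oracle. Variance reduction removes the need for alignment by changing the vector whose sign is taken. This gives $O(\sqrt{dn/N})$ for SignSVRG \cite{chzhen} and SignRVR \cite{qin}, and $O(n^{1/4}\sqrt{d/N})$ with independent sampling \cite{jiang24,jiang26}. Those methods compute full gradients periodically. We study the unmodified method, for which \cite{qin} is the closest work and contains the best guarantees we know of. Two-component failures of SignRR appear in \cite{qin,li}. They are caused by biased signs, whereas our examples fail only because of reshuffling.

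\paragraph{Random reshuffling}
Nonconvex analyses of reshuffled SGD compare each gradient with its value at the start of the epoch \cite{mishchenko,nguyen}. This step uses continuity and is unavailable for signs. Shamir \cite{shamir} controls the bias of the unused components by uniform convergence. We use his idea on the lattice that sign steps generate.

\paragraph{Predicting a random permutation}
Limited memory makes a random permutation hard to distinguish from independent draws \cite{jaeger}. On the other hand, short summaries of the cards already dealt can identify the last cards of a deck \cite{menuhin}. These two facts motivate our upper and lower bounds. Stam \cite{stam} bounded the relative entropy between sampling with and without replacement for a fixed coloring of an urn. We need adaptively chosen colorings, which we handle with permanents, a familiar tool in card guessing with feedback \cite{chung}. Storing past samples in spare coordinates of the iterate is a device from generalization lower bounds \cite{schliserman}. Our encoding uses coin-weighing matrices \cite{lindstrom,cantor}.

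\section{Guarantees for SignRR from Population Alignment}
\subsection{The algorithm and the known bound}
SignRR takes an initial point $x_0$ and positive deterministic stepsizes $\gamma_t^i$. In epoch $t\in[T]$ it draws an independent uniform permutation $\pi^t$ of $[n]$ and computes
\[
x_t^0=x_t,\qquad x_t^{i+1}=x_t^i-\gamma_t^i\sign\big(\nabla f_{\pi_i^t}(x_t^i)\big)\quad(i\in[n]),\qquad x_{t+1}=x_t^n .
\]
A schedule is \emph{epochwise constant} if $\gamma_t^i=\gamma_t$ for all $i$. Put $S_t:=\sum_i\gamma_t^i$, $S:=\sum_tS_t$ and $\hat\gamma_t:=\max_i\gamma_t^i$. We keep the two standing assumptions of \cite{qin}.

\begin{assumption}\label{ass:gap}
There is $\Delta>0$ with $f(x_0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{ass:smooth}
Each $\nabla f_r$ is $L$-Lipschitz in the Euclidean norm.
\end{assumption}

The alignment deficit of component $r$ and its population mean are
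\[
a_r(x):=G(x)-\langle\nabla f(x),\sign\nabla f_r(x)\rangle\in[0,2G(x)],\qquad \bar a(x):=\frac1n\sum_ra_r(x).
\]
Define
\[
\cG:=\frac1S\sum_{t,i}\gamma_t^i\,\EE G(x_t^i),\qquad
\ea:=\frac1S\sum_{t,i}\gamma_t^i\,\EE a_{\pi_i^t}(x_t^i),\qquad
\ep:=\frac1S\sum_{t,i}\gamma_t^i\,\EE\bar a(x_t^i).
\]
Here $\cG$ is the expected gradient norm at an iterate drawn with probability $\gamma_t^i/S$, and $\min_{t,i}\EE G(x_t^i)\le\cG$. By smoothness, a step of size $\gamma$ with component $r$ changes $f$ by at most $-\gamma G(x)+\gamma a_r(x)+dL\gamma^2/2$. Summing gives the bound of \cite{qin},
\begin{align}\label{eq:base}
\cG\le\frac{\Delta+\frac{dL}2\sum_{t,i}(\gamma_t^i)^2}{S}+\ea .
\end{align}
Their main theorem is \eqref{eq:base} for the schedule
\begin{align}\label{eq:dim}
\gamma_t^i=\alpha/\sqrt{nt+i+1},\qquad\alpha>0.
\end{align}

\subsection{Replacing the residual by its population value}
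Under sampling with replacement, $\ea=\ep$. Our main theorem bounds the difference under reshuffling. Let
\begin{align}\label{eq:m}
m:=\begin{cases}8d\log(2n)&\text{if the schedule is epochwise constant},\\ 20\cdot3^d\log^2(2n)&\text{otherwise}.\end{cases}
\end{align}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:gap} and~\ref{ass:smooth} hold, and let $\theta\in(0,1]$ satisfy $S_t\ge(8m/\theta^2)\hat\gamma_t$ for all $t$. Then
\begin{align}\label{eq:transfer}
|\ea-\ep|\le\theta\,\cG+\frac{17dLm^2}{\theta^3}\cdot\frac{\sum_t\hat\gamma_t^2}{S}.
\end{align}
In particular,
\begin{align}\label{eq:main}
(1-\theta)\,\cG\le\frac{\Delta+\frac{dL}2\sum_{t,i}(\gamma_t^i)^2+17dLm^2\theta^{-3}\sum_t\hat\gamma_t^2}{S}+\ep .
\end{align}
\end{theorem}

The first error term in \eqref{eq:transfer} is proportional to the gradient norm, and the second vanishes with the stepsize. Hence reshuffling creates no error floor of its own in this regime. Unlike $\ea$, the term $\ep$ can be bounded by a pointwise property of the dataset.

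\begin{assumption}[Population alignment]\label{ass:pop}
There are $\rho\in(0,1]$ and $b\ge0$ such that $\bar a(x)\le(1-\rho)G(x)+b$ for all $x$. Equivalently,
\[
\Big\langle\nabla f(x),\frac1n\sum_r\sign\nabla f_r(x)\Big\rangle\ge\rho\|\nabla f(x)\|_1-b .
\]
\end{assumption}

This holds with $b=0$ if each nonzero coordinate of $\nabla f(x)$ has its sign matched by at least a fraction $(1+\rho)/2$ of the components. That is the condition of \cite{safaryan} with a uniform margin. For example, take $f_r=w_rf$ with nonzero weights of mean one, of which a fraction $q\in(0,1/2)$ are negative. Then Assumption~\ref{ass:pop} holds with $\rho=1-2q$ and $b=0$. The remaining-set condition of \cite{qin} fails as soon as a negative weight can come last at a nonstationary point.

\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{ass:gap}, \ref{ass:smooth} and~\ref{ass:pop} hold, and let $0<\theta<\rho$.
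\begin{enumerate}[label=(\alph*)]
\item Let $m=8d\log(2n)$, $n\ge8m/\theta^2$ and $V:=\frac12+17m^2/(\theta^3n)$. The constant stepsize $\gamma=\sqrt{\Delta/(dLVN)}$ gives
\[
\cG\le\frac1{\rho-\theta}\bigg(b+\sqrt{\frac{2dL\Delta}{N}\Big(1+\frac{34m^2}{\theta^3n}\Big)}\bigg).
\]
\item Let $m=20\cdot3^d\log^2(2n)$ and $\sqrt n\ge8m/\theta^2$. The schedule \eqref{eq:dim} gives
\[
\cG\le\frac1{\rho-\theta}\bigg(b+\frac{\Delta+dL\alpha^2(1+\log N+17m^2/\theta^3)}{\alpha\sqrt N}\bigg).
\]
\end{enumerate}
\end{corollary}

For $b=0$ both bounds tend to zero as $T\to\infty$. With $\theta=\rho/2$, part (a) requires $n\ge256\,d\log(2n)/\rho^2$. Part (b) applies when $d\le0.4\log n$ and $n$ is large in terms of $\theta$. The corollary also covers bounded noise with no condition on signs.

\begin{proposition}\label{prop:floor}
If $\frac1n\sum_r\|\nabla f_r(x)-\nabla f(x)\|_1\le\delta$ for all $x$, then Assumption~\ref{ass:pop} holds with $\rho=1$ and $b=\delta$. The error floor in Corollary~\ref{cor:rates} is then $\delta/(1-\theta)$. Conversely, for every even $n$ and every constant stepsize $\gamma\le1/n$, there is such an instance with $d=L=1$, $\Delta=9/8$, $\delta=3/2$ and $\cG\ge(1-n\gamma)\delta$.
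\end{proposition}

So the constant-step floor is $(1+o(1))\delta$ when $d\log n=o(n)$, and the leading constant is optimal. The corresponding bound in \cite{qin} is twice the mean absolute error along the reshuffled trajectory.

\subsection{A guarantee in every dimension}
Let $\psi(q):=q(1+\log(1/q))$, which is increasing on $(0,1)$. Define
\[
q_*:=\psi^{-1}(1/2)\approx0.1867,\qquad\rho_*:=1-2q_*\approx0.6266 .
\]

\begin{theorem}\label{thm:free}
Let Assumptions~\ref{ass:gap}, \ref{ass:smooth} and~\ref{ass:pop} hold with $\rho\in(\rho_*,1)$, and put $q=(1-\rho)/2$. For all $n$ and $d$, every epochwise constant schedule satisfies
\[
(1-2\psi(q))\,\cG\le\frac{\Delta+dLn^2\sum_t\gamma_t^2}{S}+\frac{\psi(q)}q\,b .
\]
If $b=0$, the stepsize $\gamma=\sqrt{\Delta/(dLn^2T)}$ gives $\cG\le2\sqrt{dL\Delta/T}/(1-2\psi(q))$.
\end{theorem}

To see where $\psi$ comes from, suppose that $qn$ components are wrong at each point. When $k$ components remain, a fraction $\min\{1,qn/k\}$ of them can be wrong. The average of this fraction over an epoch tends to $\psi(q)$.

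\section{Matching Lower Bounds}
Fix $\rho\in(0,1)$. Let $\cP$ be the class of instances $(f_0,\dots,f_{n-1},x_0)$ on $\RR^d$ that satisfy Assumptions~\ref{ass:gap}, \ref{ass:smooth} and~\ref{ass:pop} with $b=0$. The positive constants $c$ and $C$ depend only on $\rho$. On all of $\cP$, with-replacement signSGD with a tuned constant stepsize achieves $\cG\le\rho^{-1}\sqrt{2dL\Delta/N}$, by \eqref{eq:base}.

\begin{theorem}\label{thm:lower}
For all $n\ge2$, $d,T\ge1$ and every constant stepsize, some instance in $\cP$ has
\[
\cG\ge c\sqrt{\frac{dL\Delta}{nT}}\Big(1+\frac{\min\{d\log n,\,n\}}{\sqrt n}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:diverge}
Let $\rho<\rho_*$ and $n\ge C$.
\begin{enumerate}[label=(\alph*)]
\item If $d\ge Cn/\log n$, then for every $T$ and every epochwise constant schedule, some instance in $\cP$ has
\[
\cG\ge c\sqrt{dL\Delta}\qquad\text{and}\qquad\EE G(x_t)\ge c\Big(\sqrt{dL\Delta}+dL\sum_{s<t}S_s\Big)\quad(0\le t\le T).
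\]
\item If $d\ge C\log n$, then for every $T\ge C$ and every schedule \eqref{eq:dim}, some instance in $\cP$ has $\cG\ge c\,dL\alpha\sqrt{nT}$.
\end{enumerate}
\end{theorem}

In all these instances $f$ is a convex quadratic, and the coordinatewise success probability is at least $(1+\rho)/2$ everywhere. In the main construction, coordinates on which $f$ does not depend record which components have been used. The wrong signs are then assigned to the unused components. Combining the upper and lower bounds gives the following characterization.

\begin{corollary}\label{cor:minimax}
Let $\mathcal E:=\inf_{\gamma>0}\sup_{\cP}\cG$, the infimum being over constant stepsizes. If $\rho>\rho_*$ or $n\ge256\,d\log(2n)/\rho^2$, then
\[
\mathcal E=\Theta\bigg(\sqrt{\frac{dL\Delta}{nT}}\Big(1+\frac{\min\{d\log n,\,n\}}{\sqrt n}\Big)\bigg).
\]
If $\rho<\rho_*$, $n\ge C$ and $d\ge Cn/\log n$, then $\mathcal E=\Theta(\sqrt{dL\Delta})$ for every $T$. The implied constants depend only on $\rho$.
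\end{corollary}

\begin{remark}
For $\rho<\rho_*$, Corollary~\ref{cor:rates}(b) and Theorem~\ref{thm:diverge}(b) show that the schedule \eqref{eq:dim} has critical dimension $\Theta(\log n)$. Freezing it within epochs, $\gamma_t=\alpha/\sqrt{n(t+1)}$, raises the critical dimension to $\Theta(n/\log n)$, by Theorems~\ref{thm:main} and~\ref{thm:diverge}(a).
\end{remark}

\begin{remark}
The hard instances depend on the schedule and the horizon, and their components may be nonconvex. They rule out uniform bounds on the averaged criterion $\cG$. They also rely on complete passes over the data. If the data are reshuffled after only $\lceil\rho n/2\rceil$ steps, the conditional deficit never exceeds $\frac{1-\rho}{1-\rho/2}G\le(1-\rho/2)G$, and the with-replacement rate holds in every dimension.
\end{remark}

\section{Conclusions}
The residual in the SignRR bound of \cite{qin} can be replaced by its with-replacement counterpart whenever the iterate cannot record much of the permutation. Under population alignment this leads to the exact order of the constant-step error, the threshold $\rho_*$, and the critical dimensions of two standard kinds of schedule. We have not settled the case $\rho=\rho_*$ in high dimension, the constants in the critical dimensions, or the optimal dependence on $\rho$. It is also open whether convex components allow the same failures.

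\appendix
\section{Proofs of the Main Results}
We use four classical results.
\begin{enumerate}[label=(F\arabic*)]
\item The mean of a uniform $k$-subset of a list of numbers in $[0,2]$ differs from the mean of the list by more than $s$ with probability at most $2e^{-ks^2/2}$ \cite{hoeffding}.
\item A square $0$--$1$ matrix with row sums $s_i\ge1$ has permanent at most $\prod_i(s_i!)^{1/s_i}$ \cite{bregman}.
\item There is an absolute $c_0>0$ such that, whenever $1\le M\le c_0J'\log J'$, some matrix $H\in\{0,1\}^{J'\times M}$ is injective on $\{0,1\}^M$ \cite{lindstrom,cantor}.
\item The square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ \cite{besicovitch}.
\end{enumerate}
We also use the following consequence of Assumption~\ref{ass:smooth}:
\begin{align}\label{eq:lip}
|G(x)-G(x')|\le\sqrt d\,L\|x-x'\|_2\le dL\|x-x'\|_\infty .
\end{align}

Three lemmas come first. Lemma~\ref{lem:bias} shows that few steps of an epoch are strongly biased, and it underlies Theorem~\ref{thm:main}. Lemmas~\ref{lem:register} and~\ref{lem:parity} build the hard instances.

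\begin{lemma}[Few biased steps]\label{lem:bias}
Fix an epoch, condition on the earlier epochs, and drop the index $t$. There are $\sigma$-fields $\mathcal A_i$, with $x^i$ being $\mathcal A_i$-measurable, and random variables $D_i\in[0,2]$ such that
\begin{align}\label{eq:bias}
\big|\EE[a_{\pi_i}(x^i)\mid\mathcal A_i]-\bar a(x^i)\big|\le D_i\,G(x^i).
\end{align}
Moreover, with $m$ as in \eqref{eq:m}, with probability at least $1-n^{-2}$,
\begin{align}\label{eq:weak}
\#\{i\in[n]:D_i>s\}\le m/s^2\qquad\text{for all }s>0 .
\end{align}
\end{lemma}

\begin{proof}
\emph{Epochwise constant stepsizes.} Let $\mathcal A_i=\sigma(\pi_0,\dots,\pi_{i-1})$. The points $x^0,\dots,x^{n-1}$ lie in the fixed set $\mathcal X=x^0+\gamma\{-(n-1),\dots,n-1\}^d$, and $|\mathcal X|\le(2n)^d$. The unused set $R_i=\{\pi_i,\dots,\pi_{n-1}\}$ is a uniform $(n-i)$-subset of $[n]$. Define
\[
D_i:=\max_{x\in\mathcal X,\ G(x)>0}\ \frac1{G(x)}\Big|\frac1{n-i}\sum_{r\in R_i}a_r(x)-\bar a(x)\Big|,
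\]
where an empty maximum is zero. Given $\mathcal A_i$, the index $\pi_i$ is uniform on $R_i$, so \eqref{eq:bias} holds. By (F1) and a union bound, $D_i\le\sqrt{m/(n-i)}$ for all $i$, except with probability at most $2n(2n)^de^{-m/2}=(2n)^{1-3d}\le n^{-2}$. On this event $D_i>s$ forces $n-i<m/s^2$, which gives \eqref{eq:weak}.

\emph{Arbitrary stepsizes.} Put $A=3^d$ and $\Lambda=\log(2n)$. Let $O_i=\sign\nabla f_{\pi_i}(x^i)$ and $\mathcal A_i=\sigma(O_0,\dots,O_{i-1})$. Let $P_i$ be the law of $O_i$ given $\mathcal A_i$, and let $Q_i$ be the law of $\sign\nabla f_r(x^i)$ for a uniform $r\in[n]$. Since $|\langle\nabla f(x^i),o\rangle|\le G(x^i)$ for every sign vector $o$, \eqref{eq:bias} holds with $D_i:=\sum_o|P_i(o)-Q_i(o)|$. It suffices to show that $\sum_iD_i^2\le m$ with probability at least $1-n^{-2}$. Set
\[
s_i:=nQ_i(O_i)\ge1,\qquad\mathcal L:=\prod_i\frac{P_i(O_i)}{Q_i(O_i)} .
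\]

First we bound $\mathcal L$. A possible value $(o_i)$ of the sequence $(O_i)$ determines all the points $x^i$. The permutations producing it are exactly those with $\sign\nabla f_{\pi_i}(x^i)=o_i$ for every $i$. Their number is the permanent of a $0$--$1$ matrix with row sums $s_i$. By (F2) and the bounds $s!\le e\sqrt s(s/e)^s$ and $n!\ge(n/e)^n$,
\[
\prod_iP_i(O_i)\le\frac1{n!}\prod_i(s_i!)^{1/s_i}\le\prod_i\frac{s_i}n\exp\Big(\frac{1+\frac12\log s_i}{s_i}\Big).
\]
As $1+\frac12\log n\le\Lambda$ for $n\ge2$, this gives $\log\mathcal L\le\Lambda\sum_i1/s_i$.

Next we bound $\sum_i1/s_i$. The sign vectors at $x^i$ split $[n]$ into at most $A$ classes, and $s_i$ is the size of the class of $\pi_i$. Summing the reciprocal class size over all $r\in[n]$ gives at most $A$. Hence $\EE[1/s_i\mid\pi_0,\dots,\pi_{i-1}]\le A/(n-i)$. Since $e^u\le1+2u$ on $[0,1]$, successive conditioning gives
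\[
\EE\exp\Big(\sum_i1/s_i\Big)\le e^{2A(1+\log n)}\le e^{3A\Lambda}.
\]
By Markov's inequality, $\sum_i1/s_i\le3A\Lambda+2\Lambda\le4A\Lambda$, except with probability at most $e^{-2\Lambda}=1/(4n^2)$.

Finally, let $\chi_i=\sum_o\sqrt{P_i(o)Q_i(o)}>0$. Cauchy--Schwarz gives $D_i^2\le(2-2\chi_i)(2+2\chi_i)$, so $\chi_i\le e^{-D_i^2/8}$. Also $\EE[\sqrt{Q_i(O_i)/P_i(O_i)}\mid\mathcal A_i]=\chi_i$, so $\mathcal L^{-1/2}/\prod_i\chi_i$ has mean one. By Markov's inequality, $\frac18\sum_iD_i^2\le\frac12\log\mathcal L+2\Lambda$, except with probability at most $1/(4n^2)$. Outside the two exceptional events,
\[
\sum_iD_i^2\le16A\Lambda^2+16\Lambda\le20A\Lambda^2=m,
\]
because $A\Lambda\ge3\log4>4$.
\end{proof}

For the lower bounds, number the updates $k=1,\dots,N$. Update $k$ has stepsize $\gamma_{(k)}$ and index $r_k$, and it produces the point $x_{(k)}$, with $x_{(0)}=x_0$. Put $q=(1-\rho)/2$ and fix a set $\cT\subset[n]$. A \emph{program with $J$ registers} assigns to every $\zeta\in\RR^J$ increments $\sigma_r(\zeta)\in\{-1,0,1\}^J$ for $r\in[n]$, and a set $B(\zeta)\subset\cT$ with $|B(\zeta)|\le qn$. Its run is
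\[
\zeta_0=0,\qquad\zeta_k=\zeta_{k-1}+\gamma_{(k)}\sigma_{r_k}(\zeta_{k-1}),\qquad
\xi_k=\begin{cases}+1&\text{if }r_k\in B(\zeta_{k-1}),\\-1&\text{otherwise}.\end{cases}
\]
We specify programs only at reachable values of $\zeta$. Elsewhere, take $\sigma_r=0$ and $B=\emptyset$.

\begin{lemma}[Realizing a program]\label{lem:register}
Let $n\ge4$, $d\ge4J+2$ and $n-|\cT|\ge\kappa n$ with $\kappa\in(0,1)$. For every horizon, schedule and program with $J$ registers, there are an instance in $\cP$ and a number $\lambda\ge\kappa dL/4$ such that, on every run,
\begin{align}\label{eq:drift}
G(x_0)\ge\sqrt{\lambda\Delta},\qquad G(x_{(k)})\ge G(x_{(k-1)})+\lambda\gamma_{(k)}\xi_k\quad(1\le k\le N).
\end{align}
\end{lemma}

\begin{proof}
Write $x=(y,z)$, where $z=(z',z'',z^\circ)\in\RR^J\times\RR^J\times\RR$ and $y\in\RR^{d_1}$ with $d_1=d-2J-1\ge d/2$. Set $\mu=\kappa L/2$, $\lambda=\mu d_1$ and $f(y,z)=\frac\mu2\|y\|_2^2$.

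\emph{Moves of $z$.} The registers are read through the linear map $\zeta(z)=z'+z''-z^\circ\one$. With $\sigma_r=\sigma_r(\zeta(z))$, define
\begin{gather*}
s_0(z)=(\one,\sigma_0,1),\quad s_1(z)=(-\one,\sigma_1,-1),\quad s_2(z)=(\sigma_2,\one,1),\quad s_3(z)=(\sigma_3,-\one,-1),\\
s_r(z)=(\sigma_r,0,0)\quad(r\ge4).
\end{gather*}
Then $\zeta(s_r(z))=\sigma_r$, and each coordinate of $s_r(z)$ takes both signs as $r$ varies. In each coordinate, divide the positive entries by their number, and likewise the negative entries. This gives vectors $v_r(z)$ with $\sign v_r(z)=s_r(z)$ and $\sum_rv_r(z)=0$. Let $Z$ be the finite set of points reachable from $z=0$ in at most $N$ steps of $z\mapsto z+\gamma_{(k)}s_{r_k}(z)$.

\emph{Components.} Choose smooth functions $\phi_p$, $p\in Z$, with values in $[0,1]$ and disjoint compact supports, such that $\phi_p=1$ near $p$. Put $W(y)=\sum_j(1-e^{-y_j^2/2})$ and
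\[
w_r(z)=1-2\sum_{p\in Z:\ r\in B(\zeta(p))}\phi_p(z),\qquad u_r(z)=-\sum_{p\in Z}\phi_p(z)\langle v_r(p),z-p\rangle .
\]
For $0<\eta<\mu$, define
\[
f_r=\eta u_r+\eta w_rW\quad(r\in\cT),\qquad
f_r=\eta u_r+\frac{nf-\eta W\sum_{r'\in\cT}w_{r'}}{n-|\cT|}\quad(r\notin\cT).
\]
Since $\sum_ru_r=0$, the components average to $f$. All terms multiplied by $\eta$ have bounded Hessians, and $nf/(n-|\cT|)$ is $(L/2)$-smooth. So every $f_r$ is $L$-smooth once $\eta$ is small enough.

\emph{Alignment.} We have $\partial_jW=y_je^{-y_j^2/2}$ and $|w_r|\le1$. For $r\notin\cT$, the derivative $\partial_{y_j}f_r$ has the sign of $y_j$ because $\eta<\mu$. For $r\in\cT$, it has the sign of $w_r(z)y_j$. The supports are disjoint, so at any $z$ the indices with $w_r(z)\le0$ lie in a single set $B(\zeta(p))$. All other components have $a_r=0$, since $\nabla_zf=0$. Hence $\bar a\le2qG=(1-\rho)G$ everywhere.

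\emph{Dynamics.} Start at $(R\one,0)$, where $R\in[\sqrt{\Delta/\lambda},\sqrt{2\Delta/\lambda}]$ differs from each of the finitely many signed sums of stepsizes. Then $f(x_0)=\lambda R^2/2\le\Delta$ and $G(x_0)=\lambda R\ge\sqrt{\lambda\Delta}$. At $z=p\in Z$ we have $\nabla_zf_r=-\eta v_r(p)$. So SignRR moves $z$ by $\gamma_{(k)}s_{r_k}(p)$, and $\zeta(z)$ follows the program. The coordinates of $y$ share a common value $Y$, which is never zero, and $G=\lambda|Y|$. If $\xi_k=1$, then $w_{r_k}=-1$ and $|Y|$ increases by $\gamma_{(k)}$. Otherwise $|Y|$ decreases by at most $\gamma_{(k)}$.
\end{proof}

\begin{lemma}[Storing parities]\label{lem:parity}
Let the schedule be epochwise constant, and partition $\cT$ into $M\le c_0J'\log J'$ groups. With $J'+1$ registers, the increments can be chosen so that, before every update, the registers determine the parity of the number of unused members of each group.
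\end{lemma}

\begin{proof}
The first register is a clock, with increment $1$ for every component. Its value determines the update number, and hence the epoch $t$. Let $p\in\{0,1\}^M$ list the parities of the numbers of members used so far in this epoch, and let $p^*$ list the parities of the group sizes. Take $H$ from (F3). We maintain the invariant that the other $J'$ registers equal
\[
\Big(\sum_{s<t}\gamma_s\Big)Hp^*+\gamma_tHp .
\]
This holds initially. Whenever it holds, the registers determine $p$, because $H$ is injective. We may therefore give each member of group $g$ the increment $(1-2p_g)$ times column $g$ of $H$, and give indices outside $\cT$ the increment zero. This preserves the invariant within an epoch. It also passes to the next epoch, because $p=p^*$ when an epoch ends. The required parities are $p^*-p$ modulo $2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
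\begin{proof}
Fix an epoch and condition on the earlier ones. With the notation of Lemma~\ref{lem:bias}, put
\[
G_i=G(x^i),\qquad X=\sum_i\gamma^iG_i,\qquad Y=\sum_i\gamma^iG_iD_i,\qquad K=8m/\theta^2 .
\]
By \eqref{eq:bias}, $\big|\EE\sum_i\gamma^i(a_{\pi_i}(x^i)-\bar a(x^i))\big|\le\EE Y$.

Given $i$, enlarge an interval $I\ni i$ of $[n]$ one index at a time until its stepsizes sum to at least $K\hat\gamma$. This is possible because $S_t\ge K\hat\gamma$, and the resulting sum is at most $(K+1)\hat\gamma$. By \eqref{eq:lip}, $G_i\le G_j+dL(K+1)\hat\gamma$ for $j\in I$. Averaging over $j\in I$ with weights $\gamma^j$ gives
\[
\max_i\gamma^iG_i\le X/K+dL(K+1)\hat\gamma^2 .
\]
On the event \eqref{eq:weak}, $\sum_i(D_i-\theta/2)_+\le\int_{\theta/2}^\infty ms^{-2}\,ds=2m/\theta$. On that event, therefore,
\[
Y\le\frac\theta2X+\frac{2m}\theta\max_i\gamma^iG_i\le\frac{3\theta}4X+\Big(\frac{16m^2}{\theta^3}+\frac{2m}\theta\Big)dL\hat\gamma^2 .
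\]
On every outcome, \eqref{eq:lip} gives $|X-S_tG_0|\le dLn^2\hat\gamma^2$, and so $Y\le2X\le2\EE X+4dLn^2\hat\gamma^2$. We use this bound when \eqref{eq:weak} fails, which has probability at most $n^{-2}$. Thus
\[
\EE Y\le\Big(\frac{3\theta}4+\frac2{n^2}\Big)\EE X+\Big(\frac{16m^2}{\theta^3}+\frac{2m}\theta+4\Big)dL\hat\gamma^2\le\theta\,\EE X+\frac{17m^2}{\theta^3}dL\hat\gamma^2 .
\]
The last step uses $n\ge K\ge8/\theta$ and $2m+4\le m^2$, which holds as $m\ge4$. Taking total expectations, summing over epochs and dividing by $S$ proves \eqref{eq:transfer}. Combining it with \eqref{eq:base} proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rates}}
\begin{proof}
Assumption~\ref{ass:pop} gives $\ep\le(1-\rho)\cG+b$. So $(\rho-\theta)\cG-b$ is at most the fraction in \eqref{eq:main} whenever Theorem~\ref{thm:main} applies.

In (a), $S_t/\hat\gamma_t=n$, and the fraction equals $\Delta/(N\gamma)+dLV\gamma=2\sqrt{dL\Delta V/N}$.

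In (b), $\gamma_t^i/\hat\gamma_t\ge(i+1)^{-1/2}$, so $S_t/\hat\gamma_t\ge\sqrt n$. Moreover,
\[
S\ge\alpha\sqrt N,\qquad\sum_{t,i}(\gamma_t^i)^2\le\alpha^2(1+\log N),\qquad\sum_t\hat\gamma_t^2\le\alpha^2\Big(1+\frac{1+\log N}n\Big).
\]
The hypothesis gives $17m^2/(\theta^3n)\le17/64<1/2$, and the claim follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:floor}}
\begin{proof}
Fix a point and a coordinate. Let $g$ and $v_r$ be that coordinate of $\nabla f$ and $\nabla f_r$, and assume by symmetry that $g\ge0$. The coordinate contributes $g(1-\sign v_r)\le2(g-v_r)_+$ to $a_r$. The numbers $g-v_r$ sum to zero, so $\sum_r2(g-v_r)_+=\sum_r|g-v_r|$. Summing over coordinates gives $\bar a\le\delta$.

For the converse we adapt the example of \cite{qin}. Take $n/2$ copies each of $\frac12(x+2)^2$ and $\frac12(x-1)^2$, so that $f'(x)=x+\frac12$ and $\delta=\frac32$. Start at $x_0=1-n\gamma\in[0,1)$, where $f(x_0)-\inf f\le9/8$. On $(-2,1)$, half of the components move the iterate left and half move it right. By induction, the iterates stay within $n\gamma/2$ of $x_0$ and return to $x_0$ after each epoch. Hence $f'\ge\frac32(1-n\gamma)$ at every iterate.
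\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}
\begin{proof}
Fix an epoch with stepsize $\gamma$, condition on the earlier ones, and write $G_i=G(x^i)$. Put $\omega_i=\min\{1,qn/(n-i)\}$. The deficits lie in $[0,2G_i]$, and $\pi_i$ is uniform on $n-i$ indices given the past. Hence
\[
\EE[a_{\pi_i}(x^i)\mid\pi_0,\dots,\pi_{i-1}]\le\min\Big\{2G_i,\ \frac n{n-i}(2qG_i+b)\Big\}\le\omega_i\Big(2G_i+\frac bq\Big).
\]
We have $\sum_i\omega_i\le\int_0^n\min\{1,qn/s\}\,ds=n\psi(q)$. By \eqref{eq:lip}, $G_i\le\frac1n\sum_jG_j+dLn\gamma/2$. Therefore
\[
\sum_i\EE a_{\pi_i}(x^i)\le2\psi(q)\sum_i\EE G_i+\psi(q)dLn^2\gamma+n\psi(q)b/q .
\]
Multiply by $\gamma$, sum over epochs, and substitute into \eqref{eq:base}. The first claim follows from $n/2+\psi(q)n^2\le n^2$, and the second by substituting the stepsize.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $\nu=\min\{d\log n,n\}$ and $V=1+\nu^2/n\le2N$. We use three instances.

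\emph{Slow progress.} Let $R=\max\{2N\gamma,\sqrt{2\Delta/(dL)}\}$ and $\mu=2\Delta/(dR^2)\le L$. Take every component equal to $\frac\mu2\|x\|_2^2$, and take $x_0=R\one$. All coordinates stay at least $R/2$, so $\cG\ge d\mu R/2=\Delta/R$.

\emph{Oscillation.} Take every component equal to $\frac L2\|x\|_2^2$, and take $x_0=R'\one$ with $0<R'<\min\{\gamma,\sqrt{2\Delta/(dL)}\}$. The coordinates alternate between $R'$ and $R'-\gamma$. Two consecutive values of $G$ sum to $dL\gamma$, so $\cG\ge dL\gamma/3$.

\emph{Ascent at the end of each epoch.} Suppose $\nu\ge C_1\sqrt n$, where $C_1$ is large in terms of $\rho$. Then $n\ge C_1^2$ and $d\ge C_1\sqrt n/\log n$. Take $|\cT|=\lceil3n/4\rceil$, $\kappa=1/8$, and
\[
J'=\lfloor d/4\rfloor-2,\qquad M=\min\{\lfloor c_0J'\log J'\rfloor,|\cT|\},\qquad K=\lfloor qM/9\rfloor .
\]
For large $C_1$ we have $J'\ge d/8\ge n^{1/4}$, and hence $K\ge\max\{2,c\nu\}$. Split $\cT$ into $M$ groups of size at most $2n/M$, and apply Lemma~\ref{lem:parity}. Let $B$ be the union of the groups with an odd number of unused members if this union has at most $qn$ elements. Otherwise let $B=\emptyset$. Since $d\ge4(J'+1)+2$, Lemma~\ref{lem:register} realizes this program.

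Consider an update at which $l\le K$ indices are unused. At most $l$ groups are odd, so their union has at most $2Kn/M\le qn$ elements. The next index therefore lies in $B$ if it belongs to $\cT$ and no later index of the epoch is in its group. It belongs to $\cT$ with probability at least $3/4$. Given its value, with group size $s$, a later index is in the same group with probability at most
\[
(l-1)\frac{s-1}{n-1}\le\frac{2K}M\le\frac19 .
\]
So $\xi=1$ with probability at least $2/3$, and $\EE\xi\ge1/3$. By \eqref{eq:drift}, $\EE G(x_t^{n-K+j})\ge\lambda\gamma j/3$ for $0\le j<K$. Hence
\[
\cG\ge\frac{\lambda\gamma K(K-1)}{6n}\ge c\,dL\gamma\,\frac{\nu^2}n .
\]

\emph{Combining the instances.} Use the second instance if $\nu<C_1\sqrt n$ and the third otherwise. Together with the first, this gives $\sup_\cP\cG\ge\max\{\Delta/R,\ c\,dL\gamma V\}$. If $R=2N\gamma$, the geometric mean of the two terms is $\sqrt{c\,dL\Delta V/(2N)}$. Otherwise $\Delta/R=\sqrt{dL\Delta/2}\ge\frac12\sqrt{dL\Delta V/N}$. Since $\sqrt{2V}\ge1+\nu/\sqrt n$, the theorem follows.
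\end{proof}

\subsection{Proof of Theorem \ref{thm:diverge}}
\begin{proof}
Since $\psi(q)>1/2$, we can fix $\kappa\in(0,1/2)$ and $\beta>0$, depending only on $\rho$, such that
\[
2\Big(q+q\log\frac{1-\kappa}q\Big)-1=4\beta .
\]
Let $|\cT|=\lfloor(1-\kappa)n\rfloor$ and $h=\lfloor qn\rfloor$. By convergence of Riemann sums, for large $n$,
\[
2\sum_{l=1}^{|\cT|}\min\{1,h/l\}-n\ge3\beta n .
\]

\emph{Drift in one epoch.} Suppose that throughout epoch $t$ the registers determine a set $\mathcal C\subset\cT$ containing all unused members of $\cT$ and at most $j_t$ used ones, where $j_t$ is deterministic. Let $B$ consist of the $\min\{h,|\mathcal C|\}$ smallest elements of $\mathcal C$. When $l$ members of $\cT$ are unused, at least $\min\{h,l\}-j_t$ of them lie in $B$. Given the past, and given that the next index belongs to $\cT$, that index is uniform on these $l$ members. Exactly one such draw occurs for each $l=1,\dots,|\cT|$. Let $e_t$ be the expected sum of the $\xi_k$ over epoch $t$. Using $\min\{1,j_t/l\}\le\sqrt{j_t/l}$, we obtain
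\begin{align}\label{eq:epochdrift}
e_t\ge3\beta n-2\sum_{l=1}^n\min\{1,j_t/l\}\ge3\beta n-4\sqrt{nj_t}\ge2\beta n-4j_t/\beta .
\end{align}

\emph{Part (a).} Let $J'=\lfloor d/4\rfloor-2$. For large $C$ we have $c_0J'\log J'\ge n$. Lemma~\ref{lem:parity} with singleton groups then identifies the unused members of $\cT$, so $j_t=0$. Lemma~\ref{lem:register} and \eqref{eq:epochdrift} give
\[
\EE G(x_t)\ge\sqrt{\lambda\Delta}+2\beta\lambda\sum_{s<t}S_s,
\]
which is the second claim. By \eqref{eq:lip}, $G(x_t^i)\ge G(x_{t+1})-dL(n-i)\gamma_t$. Since $\lambda\ge\kappa dL/4$, it follows that $\EE G(x_t^i)\ge\sqrt{\lambda\Delta}$ whenever $n-i\le\beta\kappa n/2$. For large $n$, these indices carry at least a fraction $\beta\kappa/4$ of the weight of each epoch. This proves the first claim.

\emph{Part (b).} Here $\gamma_{(k)}=\alpha/\sqrt k$. Let $U=\lceil4/\beta^2\rceil$. Use one clock register, as in Lemma~\ref{lem:parity}, and $U$ blocks of $\lceil\log_2n\rceil$ registers. Lemma~\ref{lem:register} applies because $d\ge C\log n$. Write $k=au^2$ with $a$ squarefree, and call update $k$ \emph{recorded} if $u\le U$. At a recorded update, the increment of component $r$ in block $u$ is the vector of binary digits of $r$. All other block increments are zero.

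Each register in block $u$ is then a $0$--$1$ combination of numbers $\alpha/(u\sqrt a)$ with distinct squarefree $a$. By (F4), its value determines the coefficients. So the registers determine the index used at every past recorded update. Let $\mathcal C$ be $\cT$ with the indices recorded in the current epoch removed. We may take $j_t$ to be the number of unrecorded updates in epoch $t$. Since $\sum_{s<t}j_s\le\sum_{u>U}nt/u^2\le nt/U$, \eqref{eq:epochdrift} gives $\sum_{s<t}e_s\ge\beta nt$ for all $t\le T$.

Let $\tau_s=\alpha/\sqrt{n(s+1)}$ be the last stepsize of epoch $s$. This sequence decreases, so summation by parts gives
\[
\sum_{s<t}\tau_se_s\ge\beta n\sum_{s<t}\tau_s\ge\beta\alpha\sqrt{nt}.
\]
Replacing $\tau_s$ by the true stepsizes changes the total drift by at most
\[
\sum_{s,i}(\gamma_s^i-\tau_s)\le S_0+n\sum_{s\ge1}(\tau_{s-1}-\tau_s)\le3\alpha\sqrt n .
\]
Also $S_t\le\alpha\sqrt n$ for $t\ge1$. By \eqref{eq:drift}, therefore,
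\[
\EE G(x_t^i)\ge\lambda\alpha\sqrt n\,(\beta\sqrt t-4)\qquad(1\le t<T,\ i\in[n]).
\]
The epochs $t\ge T/2$ have total stepsize at least $\alpha\sqrt N/3$, while $S\le2\alpha\sqrt N$. For $T\ge128/\beta^2$ this gives $\cG\ge\frac1{12}\lambda\alpha\beta\sqrt{nT/2}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:minimax}}
\begin{proof}
The lower bounds are Theorems~\ref{thm:lower} and~\ref{thm:diverge}(a). If $n\ge256\,d\log(2n)/\rho^2$, the upper bound is Corollary~\ref{cor:rates}(a) with $\theta=\rho/2$. Otherwise $\min\{d\log n,n\}\ge cn$, and Theorem~\ref{thm:free} gives the upper bound for $\rho>\rho_*$. For the last case, smoothness gives $G(x_0)\le\sqrt{2dL\Delta}$, so $\cG\le\sqrt{2dL\Delta}+dLN\gamma$ by \eqref{eq:lip}. Let $\gamma\to0$.
\end{proof}

\end{document}
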